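# Sample Complexity of Random Deep Neural Networks: Rigidity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many examples are needed to learn a typical deep neural network (DNN) is an open problem. We study a teacher with $L$ hidden layers of width $n$, Gaussian weights, Gaussian inputs and an odd activation, such as $\tanh$ in the chaotic phase. In the limit $n\to\infty$ followed by $L\to\infty$, we prove a sharp threshold at $\lambda PL/(2I)$ examples. Here $P=n^2L$ is the number of hidden weights, $\lambda$ is the Lyapunov exponent of the layer dynamics, and $I$ is the information in one label. Below the threshold, no algorithm attains a nonnegligible correlation with the teacher. Above it, arbitrarily small error is attainable. The main step is a rigidity theorem: two typical networks with correlated outputs must agree neuron by neuron, to a precision that is exponential in the distance from the output.

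## I. Introduction

The worst-case sample complexity of DNNs exceeds the number of parameters by a factor of the depth. With $P$ weights and $L$ layers, the Vapnik–Chervonenkis (VC) dimension can be of order $PL$ [1], [2], and this is tight up to a logarithm for piecewise linear activations [3]. These lower bounds use carefully designed weights, and much less is known about typical ones. For a class of random ReLU teachers, the average-case sample complexity is at most linear in the depth [4]. For wide Gaussian teachers with $O(n)$ examples, the problem reduces to a linear model [5], [6]. Cui, Krzakala and Zdeborová [5] left open the regime of order $n^2$ examples, in which the nonlinear part can be learned. That regime has been solved for one hidden layer with quadratic activation [7], and treated for deeper networks by the nonrigorous replica method [8]. The statistical query bounds of [9], [10] apply to a restricted class of algorithms. To our knowledge, no lower bound beyond a constant number of examples per weight was known for such teachers.

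In this paper, we settle the quadratic regime to leading order in the depth. The number of examples that is necessary and sufficient is
$$
m^*=\frac{\lambda PL}{2I}. \tag{1}
$$
Thus the factor $L$ in the VC bound is already present for a typical randomly initialized chaotic network.

The formula has a simple explanation. An error in layer $l$ is amplified by $e^{\lambda(L-l)}$ on its way to the output [11], [12]. Each weight of that layer should therefore be known to $\lambda(L-l)$ nats, and these amounts add up to about $\lambda PL/2$. However, this amplification law is for errors that are independent of the later layers. It does not exclude a quite different network, chosen with knowledge of the teacher, that computes a similar function. The lower bound must control events of probability $e^{-\Theta(n^2L^2)}$, so such dependence cannot be ignored.

We handle this with a formula for the correlation of two networks that holds whenever each is typical on its own, however they depend on each other. Related covariance recursions, for weights drawn independently across layers, appear in [5], [13]. Our proof expands a network into tensors indexed by trees. It uses the edge-orientation method of Mingo and Speicher [14], the determination of a tree by its quartets [15], and the contraction criterion for normality in Wiener chaos [16], [17]. The formula yields a rigidity theorem, which is a robust counterpart, for wide networks, of Fefferman's exact identifiability theorem [18]. The passage from rigidity to sample complexity follows standard channel coding arguments.

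Section II gives the model. Section III treats correlation, rigidity and entropy. Section IV derives the threshold, Section V evaluates it in an example, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We first describe the teacher and then the learning problem.

### A. Structure of the Network

The input is $x\sim N(0,\mathrm{Id}_n)$. The parameter $\theta=(W_1,\dots,W_{L+1})$ consists of $n\times n$ matrices $W_1,\dots,W_L$ and a $1\times n$ matrix $W_{L+1}$, where $L\ge2$. Under the prior $\mathbb P$, all entries are independent $N(0,1/n)$. The network computes
$$
Z_1=W_1x,\qquad Z_{l+1}=W_{l+1}\,\phi(Z_l),\qquad f_\theta(x)=Z_{L+1}.
$$
For functions of $x$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the input distribution. The letter $G$ denotes a standard Gaussian variable.

**Assumption 1.** The activation $\phi$ is odd and not linear, its first two derivatives are bounded, and $\mathbb E\phi(G)^2=1$.

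This covers the bias-free $\tanh$ network with any gain $g>1$, with its first layer scaled to the stationary variance. Indeed, let $q>0$ solve $q=g^2\,\mathbb E\tanh^2(\sqrt q\,G)$ and take $\phi(t)=gq^{-1/2}\tanh(\sqrt q\,t)$.

### B. Learning Model

A teacher $\theta$ is drawn from $\mathbb P$. The learner knows the model and receives $m$ independent examples $(x,y)$. With independent noise $\xi\sim N(0,1)$, we consider two kinds of labels:

- Classification: $y=\operatorname{sign}(f_\theta(x)+\sigma\xi)$, where $\sigma\ge0$.
- Regression: $y=f_\theta(x)+\sigma\xi$, where $\sigma>0$.

Let $Y$ be the label obtained when $f_\theta(x)$ is replaced by $G$, and let $I$ be the mutual information between $G$ and $Y$. Thus $I=\ln2$ for noiseless classification and $I=\frac12\ln(1+\sigma^{-2})$ for regression. The learner may be randomized and has unlimited computing power. All limits are taken as $n\to\infty$ with $L$ fixed.

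## III. Chaos, Rigidity and Entropy

In this section, we determine the prior probability that a network is correlated with a given function.

### A. Lyapunov Exponent

Expand $\phi=\sum_{p\text{ odd}}a_p\mathrm{He}_p/\sqrt{p!}$ in Hermite polynomials. A wide random layer maps a correlation $c$ to $\kappa(c)=\sum_pa_p^2c^p$ [11]. Put
$$
\chi=\kappa'(1)=\mathbb E\phi'(G)^2,\qquad \lambda=\tfrac12\ln\chi,\qquad H=\tfrac12\lambda PL=\tfrac14n^2L^2\ln\chi .
$$
Assumption 1 implies $\chi>1$, so the mean-field Lyapunov exponent $\lambda$ is positive.

### B. Correlation of Two Networks

For $0\le k<l\le L+1$, let $M_{l,k}=W_l\cdots W_{k+1}$. Write $\circ$ for the entrywise product and put $\delta_n=n^{-2/5}$.

**Definition 1.** A network is *regular* if the following hold for all admissible indices.

- (R1) $\|W_l\|_{\rm op}\le3$.
- (R2) All entries of $M_{l,k}$, of $M_{l,k}M_{l,k}^T-\mathrm{Id}$, and of $M_{l,k}M_{l',k}^T$ for $l\ne l'$ are at most $\delta_n$ in absolute value.
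- (R3) $\|M_{l,k}\circ M_{l,k}-\mathbf 1\mathbf 1^T/n\|_{\rm op}\le n^{-1/5}$ for $l\le L$, and $\sum_j(M_{L+1,k})_j^4\le4/n$.

The following lemma is proved in Appendix A.

**Lemma 1.** *A network drawn from $\mathbb P$ is regular with probability tending to one.*

We truncate the activation at a large degree $D$. Let $b_p=a_p/(\sum_{r\le D}a_r^2)^{1/2}$ for $p\le D$, and put
$$
b=b_1,\qquad \beta=\sqrt{1-b^2}>0,\qquad K(t)=\beta^{-2}\sum_{3\le p\le D}b_p^2\,t^p .
$$
Then $K(1)=1$ and $|K(t)|\le|t|^3$ on $[-1,1]$.

A neuron is a pair $\alpha=(l,i)$, and the output neuron is $o=(L+1,1)$. The letter $\mu$ always denotes a hidden neuron. For $\alpha=(l,i)$, let $A_\alpha\in\mathbb R^n$ be row $i$ of $b^{l-1}M_{l,0}$. Let
$$
B_{\alpha,(k,j)}=\beta\,b^{\,l-1-k}(M_{l,k})_{ij}\quad\text{for }1\le k<l,
$$
and let the other entries of $B$ be zero. Primes refer to a second network $\theta'$. Define, by recursion over the layers,
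$$
\rho_{\alpha\alpha'}=\langle A_\alpha,A'_{\alpha'}\rangle+\sum_{\mu,\mu'}B_{\alpha\mu}B'_{\alpha'\mu'}K(\rho_{\mu\mu'}). \tag{2}
$$
The next theorem shows that (2) computes the correlation of the two networks. Its proof is in Appendix B.

**Theorem 1.** *For each $L$ and $D$ there are polynomials $\hat f_\theta$ with the following properties.*

*(a) Uniformly over all regular $\theta$ and $\theta'$,*
$$
\|\hat f_\theta\|=1+o(1),\qquad \langle\hat f_\theta,\hat f_{\theta'}\rangle=\rho_{oo}+o(1).
$$
*Moreover, the law of $(\hat f_\theta(x),\hat f_{\theta'}(x))$ is at bounded-Lipschitz distance $o(1)$ from the centered Gaussian law with the same covariance.*

*(b) For each $L$ and $\zeta>0$, every sufficiently large $D$ satisfies $\limsup_n\mathbb P(\|f_\theta-\hat f_\theta\|>\zeta)<\zeta$.*

**Remark 1.** No joint distribution of $\theta$ and $\theta'$ is assumed. The second network may be chosen adversarially after seeing the first.

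### C. Rigidity

The mismatch of layer $l$ of $\theta$ with the neurons of $\theta'$ is
$$
\Delta_l=\frac1n\sum_{i=1}^n\Big(1-\max_{\mu'}|\rho_{(l,i),\mu'}|\Big).
$$
The following theorem is proved in Appendix C.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C=C(\phi,\varepsilon)$ with the following property. Fix $L$, take $D$ sufficiently large, and then take $n$ sufficiently large. Any two regular networks with $|\rho_{oo}|\ge\varepsilon$ satisfy*
$$
\Delta_l\le C\chi^{-(L-l)},\qquad l=1,\dots,L .
$$

**Remark 2.** The rate $\chi$ is the same as for independent perturbations. Coordinating the errors of different layers gains nothing in the exponent.

### D. Entropy

Let $N_\varrho$ be the law of two standard Gaussian variables with correlation $\varrho$. The next theorem identifies $H$ as the entropy of the function computed by a random network. Its proof is in Appendix D.

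**Theorem 3.** *For each $L$ there are sets $\mathcal T_n$ of networks with $\mathbb P(\mathcal T_n)\to1$ such that the following hold.*

*(a) Along any sequence of pairs $\theta,\theta'\in\mathcal T_n$ we have $\|f_\theta\|\to1$. If also $\langle f_\theta,f_{\theta'}\rangle\to\varrho$, then the law of $(f_\theta(x),f_{\theta'}(x))$ converges to $N_\varrho$.*

*(b) For every $\varepsilon>0$ there is $C=C(\phi,\varepsilon)$ such that, for large $n$ and every function $h$ with $\|h\|\le1$,*
$$
\mathbb P\big(\theta\in\mathcal T_n,\ \max\{|\langle h,f_\theta\rangle|,\,|\langle h,\operatorname{sign}f_\theta\rangle|\}\ge\varepsilon\big)\le e^{-H+Cn^2L}.
$$

*(c) For every $\varrho_*\in(0,1)$ there are $C=C(\phi,\varrho_*)$ and a coupling $(\theta,\tilde\theta)$ of two copies of $\mathbb P$ with two properties. Its density with respect to $\mathbb P\otimes\mathbb P$ is at most $e^{H+Cn^2L\ln L}$ with probability tending to one. The law of $(f_\theta(x),f_{\tilde\theta}(x))$ converges weakly, in probability, to $N_c$ for some $c\ge\varrho_*$.*

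The constants $C$ in Theorems 2 and 3 do not depend on $L$.

## IV. Limits of Generalization and Compression

We now apply Theorem 3 to learning a network and to describing one.

### A. Generalization

The following theorem establishes the threshold $m^*=H/I$ of (1). It is proved in Appendix E.

**Theorem 4.** *Fix $\phi$, a label model and $\varepsilon,\gamma>0$. There are constants $C$ and $L_0$ such that, for every $L\ge L_0$, each of the following holds with probability tending to one.*

*(a) If $m\le m^*-Cn^2L$, then the output $h$ of any learner, normalized so that $\|h\|\le1$, satisfies*
$$
|\langle h,f_\theta\rangle|<\varepsilon\qquad\text{and}\qquad|\langle h,\operatorname{sign}f_\theta\rangle|<\varepsilon .
$$

*(b) If $m\ge(1+\gamma)m^*$, then a suitable learner returns a network $\theta^\circ$ with*
$$
\|f_{\theta^\circ}-f_\theta\|^2\le\varepsilon\qquad\text{and}\qquad \Pr_x\big(\operatorname{sign}f_{\theta^\circ}(x)\ne\operatorname{sign}f_\theta(x)\big)\le\varepsilon .
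$$

**Remark 3.** Since $m^*$ is of order $n^2L^2$, part (a) covers all $m\le(1-\gamma)m^*$ when $L$ is large. The optimal classification error therefore falls from nearly $1/2$ to nearly $0$ within a window whose relative width tends to zero with the depth.

### B. Compression

A description of $s$ bits selects one of at most $2^s$ predictors. Apply Theorem 3(b) to each of them. It follows that any description that retains correlation $\varepsilon$ with a typical network needs at least
$$
\tfrac14L\log_2\chi-C(\phi,\varepsilon)
$$
bits per weight. This applies to quantization and to distillation into any other architecture. It also bounds the number of adaptively chosen sign queries.

## V. Numerical Example

For $\phi(t)\propto\operatorname{erf}(\sqrt q\,t)$, the arcsine formula gives $\kappa(c)=\arcsin(c\sin\omega)/\omega$, where $\sin\omega=2q/(1+2q)$. Hence $\chi=\tan\omega/\omega$. The table evaluates (1) for noiseless classification. Its entries come from the formula and are not simulations.

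| $q$ | $\chi$ | Examples per weight, $m^*/P$ |
|---|---|---|
| 0.50 | 1.103 | $0.035\,L$ |
| 1.21 | 1.273 | $0.087\,L$ |
| 3.23 | 1.654 | $0.181\,L$ |

## VI. Conclusions

We have shown that a wide random DNN in the chaotic phase becomes learnable at $\lambda L/(2I)$ examples per weight, to leading order in the depth. The result takes the width to infinity first, and it assumes an odd activation and no biases. The learner that attains the threshold is not computationally efficient. The exact learning curve at a fixed depth, and the case of comparable depth and width, remain open.

## Appendix A: Proof of Lemma 1

Condition (R1) is the standard norm bound for Gaussian matrices [19]. Write $M_{l,k}=W_lU$, where $U=\mathrm{Id}$ if $k=l-1$. The squared norm of a column of $U$ is a product of at most $L$ independent normalized chi-square variables with $n$ degrees of freedom. With probability tending to one, all these squared norms are $1+O(n^{-1/2}\ln n)$. Condition on $W_1,\dots,W_{l-1}$ having this property and satisfying (R1).

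The entries of $M_{l,k}$, and of $M_{l,k}M_{l',k}^T$ for $l'<l$, are then centered Gaussians of variance $O(1/n)$. By the Hanson–Wright inequality [19], with probability tending to one, all entries of $W_lUU^TW_l^T$ are within $O(n^{-1/2}\ln n)$ of those of $(\|U\|_F^2/n)\mathrm{Id}$. This proves (R2).

For $l\le L$, put $\Sigma=U^TU$. The rows of $M_{l,k}\circ M_{l,k}$ are independent, with mean $(\Sigma_{jj}/n)_j$ and covariance $2(\Sigma\circ\Sigma)/n^2$. The mean matrix is within $O(n^{-1/2}\ln n)$ of $\mathbf 1\mathbf 1^T/n$ in operator norm. The rows $e_i$ of the centered matrix $E$ satisfy $\mathbb E\|e_i\|^4=O(n^{-2})$, and $\mathbb E\langle e_i,e_j\rangle^2=O(n^{-3})$ for $i\ne j$. Hence
$$
\mathbb E\|E\|_{\rm op}^4\le\mathbb E\|EE^T\|_F^2=O(1/n),
$$
and Markov's inequality gives the first part of (R3). Finally, $M_{L+1,k}$ is a rotation-invariant vector whose norm tends to one. Therefore $n\sum_j(M_{L+1,k})_j^4\to3$ in probability. ∎

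## Appendix B: Proof of Theorem 1

In this appendix, $L$ and $D$ are fixed and constants may depend on them. All estimates are uniform over regular networks and over neurons. By (R1) and (R2), the matrices $A$ and $B$ have bounded operator norm, and the entries of $B$ are at most $\delta_n$ in absolute value. We also have
$$
b^{2(l-1)}+\sum_{k=1}^{l-1}\beta^2b^{2(l-1-k)}=1. \tag{3}
$$
By (R2) and (3), $AA^T+BB^T$ is entrywise within $o(1)$ of the identity.

### 1. A feature space for the recursion

Let $\mathcal E_0=\mathbb R^n$ and $\mathcal E_{j+1}=\mathbb R^n\oplus\bigoplus_{3\le p\le D}\mathcal E_j^{\otimes p}$. These inner product spaces are naturally nested. On their union define
$$
\nu(z)=\bigoplus_{3\le p\le D}(b_p/\beta)\,z^{\otimes p}.
$$
Then $\nu(z)\perp\mathbb R^n$ and $\langle\nu(z),\nu(z')\rangle=K(\langle z,z'\rangle)$. Define recursively
$$
z_\alpha=A_\alpha+\sum_\mu B_{\alpha\mu}\nu_\mu,\qquad \nu_\mu=\nu(z_\mu). \tag{4}
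$$
By (2), we have $\rho_{\alpha\alpha'}=\langle z_\alpha,z'_{\alpha'}\rangle$.

**Lemma 2.** *For a regular network, the Gram matrix of the $z_\alpha$ has bounded operator norm and is entrywise within $o(1)$ of the identity. The Gram matrix of the $\nu_\mu$ is within $o(1)$ of the identity in operator norm.*

*Proof.* Suppose the second claim holds for the layers below $l$. On the layers up to $l$, the Gram matrix of the $z_\alpha$ then equals $AA^T+BB^T$ up to $o(1)$ in operator norm. This gives the first claim on those layers. In particular, each row has bounded Euclidean norm and off-diagonal entries $o(1)$.

Now apply $K$ entrywise. The diagonal becomes $1+o(1)$. Since $|K(t)|\le|t|^3$, the absolute off-diagonal row sums become $o(1)$. This proves the second claim up to layer $l$. ∎

### 2. Expansion in trees

For a tensor $T$ of order $q$ over $\mathbb R^n$, let $[T]=\sum T_{i_1\dots i_q}\,{:}x_{i_1}\cdots x_{i_q}{:}$ be its Wick polynomial. We call the $q$ index positions *legs*. The Wick product is the bilinear operation with $[T]\diamond[S]=[T\otimes S]$. We use three standard facts [20].

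- If $T$ and $S$ have the same order, then $\mathbb E[T][S]=\sum_\pi\langle T,\pi S\rangle$, summed over all bijections $\pi$ of the legs. Otherwise the expectation is zero.
- The product $[T][S]$ is the sum, over all partial matchings between the legs of $T$ and those of $S$, of the Wick polynomial of the contracted tensor.
- For each fixed $r\ge2$, the $L^r$ and $L^2$ norms are equivalent on polynomials of bounded degree, with constants independent of $n$.

Replace each Hermite polynomial in the truncated network by a Wick power:
$$
\hat Z_1=W_1x,\qquad \hat X_\mu=\sum_{p\le D}\frac{b_p}{\sqrt{p!}}\,\hat Z_\mu^{\diamond p},\qquad \hat Z_{l+1}=W_{l+1}\hat X_l,\qquad \hat f_\theta=\hat Z_o .
$$
Put $c_p=b_p/(\beta\sqrt{p!})$. Unrolling the terms with $p=1$ gives
$$
\hat Z_\alpha=[A_\alpha]+\sum_\mu B_{\alpha\mu}\sum_{3\le p\le D}c_p\,\hat Z_\mu^{\diamond p}. \tag{5}
$$

Let $\tau$ range over rooted ordered trees of height between $1$ and $L$ in which every internal vertex $u$ has an odd number $p(u)\in[3,D]$ of children. Put $c_\tau=\prod_uc_{p(u)}$. For a row $v$ of $B$, define a tensor with one leg for each leaf:
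$$
T_\tau(v)=\sum_{\mu(\cdot)}v_{\mu(\mathrm{root})}\prod_{(u,w)}B_{\mu(u)\mu(w)}\bigotimes_{\text{leaves }e}A_{\mu(\text{parent of }e)} .
$$
Here $\mu(\cdot)$ labels the internal vertices by hidden neurons, and $(u,w)$ runs over parent–child pairs of internal vertices. Iterating (5) yields the finite expansion
$$
\hat Z_\alpha=[A_\alpha]+\sum_\tau c_\tau\,[T_\tau(B_\alpha)]. \tag{6}
$$

Color the legs of a tensor red and blue, using both colors. The tensor then becomes a matrix from the red legs to the blue legs, called a *flattening*.

**Lemma 3.** *We have $\|T_\tau(v)\|_F\le C$. Every flattening of $T_\tau(v)$ has operator norm at most $C\delta_n$. If $\tau$ contains two vertex-disjoint paths, each joining a red leaf to a blue leaf, then the norm is at most $C\delta_n^2$.*

*Proof.* Orient the edges at red leaves into the tree, and the edges at blue leaves out of it. Suppose the other edges are oriented so that every internal vertex has an incoming and an outgoing edge. Since a tree has no cycle, the flattening is a composition of one operator for each edge and each internal vertex, tensored with identities.

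An edge contributes a block of $A$ or $B$, or its transpose. A vertex with $r\ge1$ inputs and $s\ge1$ outputs contributes $\sum_\mu e_\mu^{\otimes s}(e_\mu^{\otimes r})^T$, where the $e_\mu$ are standard basis vectors. This operator has norm one. At the root the summands carry the weights $v_\mu$, so the norm there is $\|v\|_\infty\le\delta_n$.

Such an orientation exists. First orient a path from a red leaf to a blue leaf. Then repeatedly take an unoriented edge at a visited vertex and continue it to a leaf. Orient this new path as the color of that leaf requires. Every internal vertex is interior to one of these paths. This proves the second claim.

For the third claim, delete an edge $(u,w)$ on the route between the two given paths. Its ends are internal and retain degree at least two. Each of the two components contains a red–blue path, so each can be oriented as above.

Now merge $u$ and $w$ into a single vertex that carries the weights $B_{\mu(u)\mu(w)}$. The resulting graph is still a tree. The operator at the merged vertex is diagonal in the pair of labels, so its norm is at most the largest absolute entry of $B$. This gives a second factor $\delta_n$. If $u$ is the root, both factors occur at the merged vertex.

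For the first claim, orient all edges away from the root and feed $v$ into the root as an extra input. ∎

**Lemma 4.** *Let $\pi$ be a bijection between the leaves of $\tau$ and $\tau'$ that does not extend to an isomorphism of rooted unordered trees. Then $\langle T_\tau(v),\pi T'_{\tau'}(v')\rangle=O(n^{-3/10})$.*

*Proof.* Identify the leaves through $\pi$. In each tree, the root is the only internal vertex of odd degree. The two trees are therefore different even as unrooted trees with labeled leaves. Neither has a vertex of degree two.

The quartet theorem [15] states that two such trees are isomorphic if, for all distinct leaves $e_1,\dots,e_4$, the paths $e_1e_2$ and $e_3e_4$ are vertex-disjoint in one tree exactly when they are in the other. By symmetry, we may therefore assume that two such paths are disjoint in $\tau'$ but share a vertex $w$ in $\tau$.

The leaves $e_1,e_2$ lie in different components of $\tau-w$, and so do $e_3,e_4$. A loopless graph with two edges is bipartite. We can thus color the components so that each of the two pairs receives both colors.

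Fixing the label of $w$ factorizes $T_\tau(v)$ over the components. Its flattening therefore has rank at most $Ln$, and hence nuclear norm at most $C\sqrt n$. By Lemma 3, the corresponding flattening of $\pi T'_{\tau'}(v')$ has operator norm at most $C\delta_n^2$. The inner product is at most $C\sqrt n\,\delta_n^2$ in absolute value. ∎

Expand $\langle\hat Z_\alpha,\hat Z'_{\alpha'}\rangle$ using (6) and the first Wick fact. The linear terms contribute $\langle A_\alpha,A'_{\alpha'}\rangle$. Consider next the leaf bijections that extend to rooted isomorphisms. An isomorphism consists of one of the $p!$ bijections between the children of the roots, together with isomorphisms of the corresponding branches. Once the two root labels are fixed, the inner product factorizes over these branches.

Since $K(t)=\sum_pp!\,c_p^2t^p$, the sum of the linear terms and the isomorphism terms obeys the recursion (2). Lemma 4 bounds each of the finitely many other terms. Hence
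$$
\langle\hat Z_\alpha,\hat Z'_{\alpha'}\rangle=\rho_{\alpha\alpha'}+o(1). \tag{7}
$$
Taking $\theta'=\theta$ and using Lemma 2 gives $\|\hat Z_\alpha\|=1+o(1)$.

### 3. Normality and comparison with the true network

Consider a sequence of variables $V=\sum_s[T_s]$, with a bounded number of terms of bounded positive order and bounded Frobenius norm. Call it *flat* if every flattening of every $T_s$ has operator norm $o(1)$. By (6) and Lemma 3, each $\hat Z_\alpha$ is flat. So is any fixed linear combination of $\hat f_\theta$ and $\hat f_{\theta'}$.

**Lemma 5.** *Let $V$ be flat, and let $\mathrm{He}_p(\cdot\,;s)$ be the Hermite polynomial for variance $s$. For every fixed $p$,*
$$
\|\mathrm{He}_p(V;\|V\|^2)-V^{\diamond p}\|=o(1).
$$

*Proof.* We first show that
$$
V\cdot V^{\diamond p}=V^{\diamond(p+1)}+p\|V\|^2V^{\diamond(p-1)}+o(1)\quad\text{in }L^2. \tag{8}
$$
Apply the product formula to $[T][S_1\otimes\dots\otimes S_p]$, where $T$ and the $S_k$ are terms of $V$. The empty matchings give the first term of (8). The matchings that pair all legs of $T$ with all legs of a single $S_k$ give the second. Every other matching falls into one of three cases.

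- $T$ has both matched and unmatched legs. Flatten $T$ between them.
- $T$ is fully matched, to at least two factors. Flatten $T$ between its legs matched to one of these factors and its other legs.
- $T$ is fully matched into one factor $S_k$ that has unmatched legs. Flatten $S_k$ between its matched and unmatched legs.

In each case, the Frobenius norm of the contraction is at most the operator norm of this flattening times the Frobenius norms of the other tensors. It is therefore $o(1)$, which proves (8).

Equation (8) is the Hermite recurrence up to $o(1)$. By Hölder's inequality and the equivalence of norms, multiplication by $V$ preserves $o(1)$ errors of bounded degree. The lemma follows by induction on $p$. ∎

Positive Wick powers of $V$ have mean zero. By Lemma 5, each moment of $V$ is thus within $o(1)$ of the corresponding moment of $N(0,\|V\|^2)$. Apply the method of moments and the Cramér–Wold device along subsequences on which the covariance converges. Together with (7), this proves part (a).

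For part (b), let $\phi_D=\sum_{p\le D}b_p\mathrm{He}_p/\sqrt{p!}$ and $\eta_D^2=\mathbb E(\phi(G)-\phi_D(G))^2$. Then $\eta_D\to0$ as $D\to\infty$. Lemma 5 gives $\|\phi_D(\hat Z_\mu)-\hat X_\mu\|=o(1)$. Convergence in law with bounded moments gives $\|\phi(\hat Z_\mu)-\phi_D(\hat Z_\mu)\|=\eta_D+o(1)$. Put
$$
d_l^2=\frac1n\sum_j\|\phi(Z_{(l,j)})-\hat X_{(l,j)}\|^2,\qquad d_0=0 .
$$
By (R1), regular networks satisfy $d_l\le3\|\phi'\|_\infty d_{l-1}+\eta_D+o(1)$. Thus $d_L\le C_L\eta_D+o(1)$, with $C_L$ independent of $D$. Given the hidden layers, the expectation of $\|f_\theta-\hat f_\theta\|^2$ over $W_{L+1}$ equals $d_L^2$. Markov's inequality and Lemma 1 finish the proof. ∎

## Appendix C: Proof of Theorem 2

We track how much of each neuron of $\theta$ can be predicted linearly from all the features of $\theta'$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbb R^n$ and all the $\nu'_{\mu'}$, and put $r_\alpha=\|\Pi z_\alpha\|^2$. By (4), every $z'_{\alpha'}$ lies in this span. All $o(1)$ terms are uniform over regular pairs, for fixed $L$ and $D$.

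### 1. Discarding small correlations

Let $\omega_n\to0$ be a positive bound on the entrywise errors in Lemma 2, and put $\eta_n=\omega_n^{1/4}$. By Lemma 2, the rows and columns of $(\rho_{\mu\mu'})$ have bounded Euclidean norm. The entries with $|\rho_{\mu\mu'}|<\eta_n$ therefore contribute $O(\eta_n)$ to each absolute row or column sum of $(K(\rho_{\mu\mu'}))$. Deleting them changes that matrix by $o(1)$ in operator norm.

Each row or column retains $O(\eta_n^{-2})$ entries. For that many neurons of one network, the Gram matrix of the vectors $z$ has norm at most $1+O(\omega_n\eta_n^{-2})=1+o(1)$. Since $\rho_{\mu\mu'}=\langle\Pi z_\mu,z'_{\mu'}\rangle$, the squares of the retained entries sum to at most $(1+o(1))r_\mu$ in row $\mu$. They sum to at most $1+o(1)$ in each column.

Divide these squares by a common factor $1+o(1)\ge1$, and set the other entries to zero. We obtain numbers $0\le u_{\mu\mu'}\le\rho_{\mu\mu'}^2$ such that
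$$
\sum_{\mu'}u_{\mu\mu'}\le\min\{r_\mu,1\},\qquad \sum_\mu u_{\mu\mu'}\le1. \tag{9}
$$

### 2. A bound for one neuron

Write $k(u)=K(\sqrt u)$. This function is increasing and convex, with $k(0)=0$ and $k(1)=1$. It is therefore superadditive. By (4), and by Lemma 2 applied to the $\nu'_{\mu'}$,
$$
\begin{aligned}
r_\alpha&=\|A_\alpha\|^2+\sum_{\mu'}\Big(\sum_\mu B_{\alpha\mu}K(\rho_{\mu\mu'})\Big)^2+o(1)\\
&\le\|A_\alpha\|^2+\sum_{\mu'}\Big(\sum_\mu|B_{\alpha\mu}|\,k(u_{\mu\mu'})\Big)^2+o(1)\\
&\le\|A_\alpha\|^2+\sum_{\mu,\mu'}B_{\alpha\mu}^2\,k(u_{\mu\mu'})\,S_{\mu'}+o(1),
\end{aligned}
$$
where $S_{\mu'}=\sum_\mu k(u_{\mu\mu'})$ and the last step is Cauchy–Schwarz. By (9) and superadditivity, $S_{\mu'}\le k(u_{\mu\mu'})+k(1-u_{\mu\mu'})$ for every $\mu$. Define
$$
\vartheta(u)=\frac{k(u)}{u}\big(k(u)+k(1-u)\big),\qquad \Theta(u)=\max_{0\le u'\le u}\vartheta(u'),
$$
with $\vartheta(0)=0$. Both functions are continuous on $[0,1]$ and at most $\sqrt u$. We have shown that
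$$
r_\alpha\le\|A_\alpha\|^2+\sum_\mu B_{\alpha\mu}^2\,t_\mu+o(1),\qquad t_\mu=\sum_{\mu'}u_{\mu\mu'}\,\vartheta(u_{\mu\mu'}). \tag{10}
$$
With $\bar r_\mu=\min\{r_\mu,1\}$, inequality (9) gives
$$
t_\mu\le\bar r_\mu\,\Theta(\bar r_\mu)\le1,\qquad t_\mu\le\max_{\mu'}|\rho_{\mu\mu'}|. \tag{11}
$$

### 3. A scalar recursion

Let $\bar t_l$ be the average of $t_\mu$ over layer $l$. Define $R_1=1$ and $R_{l+1}=b^2R_l+\beta^2\bar t_l$, so that
$$
R_l=b^{2(l-1)}+\sum_{j=1}^{l-1}\beta^2b^{2(l-1-j)}\,\bar t_j\in[0,1].
$$
Condition (R3) is an operator norm bound, so it applies to the vector $(t_\mu)$ even though that vector depends on both networks. Together with (10), it shows that the average of $(r_\mu-R_l)_+$ over a hidden layer $l$ is $o(1)$. The two bounds in (11) now give
$$
R_{l+1}\le F(R_l)+o(1),\qquad 1-R_{l+1}\ge\beta^2\Delta_l, \tag{12}
$$
where $F(R)=R\,(b^2+\beta^2\Theta(R))$ is continuous and nondecreasing.

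At the output, Cauchy–Schwarz and (R3) give $\sum_i(M_{L+1,j})_i^2\,t_{(j,i)}\le2\sqrt{\bar t_j}$. By (10), (3) and Jensen's inequality,
$$
\rho_{oo}^2\le r_o+o(1)\le2\sqrt{R_{L+1}}+o(1).
$$
Write $F^j$ for the $j$-th iterate of $F$. If $|\rho_{oo}|\ge\varepsilon$ and $n$ is large, then (12) implies
$$
F^{L-l}(R_{l+1})\ge\varepsilon^4/5\qquad\text{for }l=1,\dots,L. \tag{13}
$$

### 4. Instability of the fixed point

Let $\chi_D=\sum_ppb_p^2=b^2+\beta^2K'(1)$. As $D\to\infty$, we have $\chi_D\to\chi$ and $\beta^2\to1-a_1^2>0$. Moreover, $K''(1)$ stays bounded because $\mathbb E\phi''(G)^2<\infty$. The constants below can thus be chosen independently of $L$ and of large $D$. We take $D$ so large that $(\chi/\chi_D)^L\le2$ and $\chi_D\ge\sqrt\chi$.

For small $s$, we have $k(1-s)=1-K'(1)s/2+O(s^2)$ and $k(s)\le s^{3/2}$. Hence
$$
\vartheta(1-s)\le1-(K'(1)-1)s+Cs^{3/2}.
$$
The same bound, with a larger $C$, holds for $\Theta(1-s)$. To see this, use the display for $u\in[1-2K'(1)s,\,1-s]$ and use $\vartheta(u)\le\sqrt u$ for smaller $u$. Since $\beta^2(K'(1)-1)=\chi_D-1$, we obtain
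$$
1-F(1-s)\ge\chi_D\,s\,(1-C\sqrt s). \tag{14}
$$

Choose $s_*>0$ so that (14) holds for $s\le s_*$, with $C\sqrt{s_*}\le1/2$ and $\chi_D(1-C\sqrt{s_*})\ge\chi^{1/3}$. On $[0,1-s_*]$, the bound $\Theta(R)\le\sqrt R$ gives $F(R)\le(1-\beta^2s_*/2)R$. Hence some number $j_0=j_0(\phi,\varepsilon)$ of iterations takes this interval below $\varepsilon^4/5$.

Put $s_j=1-F^j(R_{l+1})$ and $J=L-l-j_0$. Suppose $J\ge0$. Then (13) forces $s_0\le\dots\le s_J\le s_*$. By (14), these numbers grow at least geometrically, so $\sum_{j\le J}\sqrt{s_j}$ is bounded. Consequently,
$$
s_*\ge s_J\ge s_0\,\chi_D^{J}\prod_{j<J}(1-C\sqrt{s_j})\ge c\,s_0\,\chi_D^{J}
$$
for a constant $c>0$. Thus $s_0\le C(\phi,\varepsilon)\chi^{-(L-l)}$. If $J<0$, the same bound follows from $s_0\le1$. Finally, $\Delta_l\le s_0/\beta^2$ by (12). ∎

## Appendix D: Proof of Theorem 3

We first turn rigidity into a probability bound.

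**Lemma 6.** *For every $\varepsilon>0$ there is $C=C(\phi,\varepsilon)$ such that, for $L$, $D$ and $n$ as in Theorem 2 and every regular $\theta'$,*
$$
\mathbb P\big(\theta\text{ is regular},\ |\rho_{oo}|\ge\varepsilon\big)\le e^{-H+Cn^2L}.
$$

*Proof.* Let $w_1,\dots,w_n$ be the rows of $W_l$. By (4), $z_{(l,i)}=\Lambda_lw_i$, where $\Lambda_1$ is the inclusion of $\mathbb R^n$ and
$$
\Lambda_lw=\sum_jw(j)\,\big(b\,z_{(l-1,j)}+\beta\,\nu_{(l-1,j)}\big)\qquad(l\ge2).
$$
The map $\Lambda_l$ depends only on $W_1,\dots,W_{l-1}$. In the expansion of $\Lambda_lw$, the coefficient of $\nu_{(l-1,j)}$ is $\beta w(j)$. By Lemma 2 and Theorem 2, the event in the lemma therefore implies, for every $l\le L$ and large $n$,
$$
\|\Lambda_lw\|\ge\tfrac\beta2\|w\|\ \text{ for all }w,\qquad \sum_{i=1}^n\min_{\mu',\pm}\|\Lambda_lw_i\pm z'_{\mu'}\|^2\le C_1n\chi^{-(L-l)}. \tag{15}
$$
Condition (15) involves only $W_1,\dots,W_l$.

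Fix $W_1,\dots,W_{l-1}$ satisfying the first part of (15). There are at most $(2Ln)^n$ ways to choose the minimizing neurons and signs. For each choice, project the chosen vectors onto the range of $\Lambda_l$. This shows that $W_l$ lies in a fixed Frobenius ball of squared radius $r^2=4\beta^{-2}C_1n\chi^{-(L-l)}$.

The density of $W_l$ is at most $(n/2\pi)^{n^2/2}$, and the ball has volume at most $(2\pi er^2/n^2)^{n^2/2}$. The conditional probability of (15) is thus at most
$$
(2Ln)^n\big(C_2\,\chi^{-(L-l)}\big)^{n^2/2},
$$
where $C_2$ depends only on $\phi$ and $\varepsilon$. Multiply over $l$ and use $\sum_l(L-l)=L(L-1)/2$. ∎

**Part (a).** For $j=1,2,\dots$, choose a large degree $D_j$, and let $\mathcal T_{n,j}$ be the set of regular networks with $\|f_\theta-\hat f_\theta\|\le1/j$. By Lemma 1, Theorem 1 and Lemma 6, there are increasing integers $n_j$ such that, for $n\ge n_j$:

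- $\mathbb P(\mathcal T_{n,j})\ge1-1/j$;
- all errors in Theorem 1(a) are at most $1/j$;
- Lemma 6 holds for $\varepsilon=1,\frac12,\dots,\frac1j$.

Set $\mathcal T_n=\mathcal T_{n,j}$ for $n_j\le n<n_{j+1}$. Part (a) follows. Moreover, for each $\varepsilon>0$, all large $n$ and every $\theta'\in\mathcal T_n$,
$$
\mathbb P\big(\theta\in\mathcal T_n,\ |\langle f_\theta,f_{\theta'}\rangle|\ge\varepsilon\big)\le e^{-H+C(\phi,\varepsilon)n^2L}. \tag{16}
$$

**Part (b).** We treat $g_\theta=f_\theta$ and $g_\theta=\operatorname{sign}f_\theta$ separately, by the same argument. In both cases $\|g_\theta\|^2\le2$ on $\mathcal T_n$ for large $n$. Let $\mathcal A$ be the set of $\theta\in\mathcal T_n$ with $|\langle h,g_\theta\rangle|\ge\varepsilon$.

Suppose $N$ members of $\mathcal A$ have pairwise $|\langle g_\theta,g_{\theta'}\rangle|<\varepsilon^2/2$. Summing them with suitable signs and pairing with $h$ gives $N^2\varepsilon^2\le2N+N^2\varepsilon^2/2$. Hence $N\le4/\varepsilon^2$.

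Take a maximal such family. Every $\theta\in\mathcal A$ has $|\langle g_\theta,g_{\theta'}\rangle|\ge\varepsilon^2/2$ for some member $\theta'$. By part (a) and the inequality $|\frac2\pi\arcsin\varrho|\le|\varrho|$, this implies $|\langle f_\theta,f_{\theta'}\rangle|\ge\varepsilon^2/4$ for large $n$. Now apply (16) to each member.

**Part (c).** Let $\tilde W_l=\varrho_lW_l+\sqrt{1-\varrho_l^2}\,\Xi_l$, where $(\Xi_l)$ is an independent sample from $\mathbb P$ and
$$
1-\varrho_l=\frac{1-\varrho_*}{L+1}\,\chi^{-(L+1-l)},\qquad l=1,\dots,L+1 .
$$
The log-density of the coupling is a sum of independent terms, one for each weight. A term in layer $l$ has mean $-\frac12\ln(1-\varrho_l^2)\le-\frac12\ln(1-\varrho_l)$ and variance $\varrho_l^2$. The total mean is at most $H+Cn^2L\ln L$. Chebyshev's inequality gives the first property.

Feed two independent inputs into both networks. Given one layer, the coordinates of the four vectors in the next layer are independent Gaussian quadruples. By the law of large numbers and induction, their covariance converges in probability. The variances tend to one. Correlations across the two inputs tend to zero, since $\kappa(0)=0$. For the same input, the correlation across the networks tends to $\bar c_l$, where $\bar c_1=\varrho_1$ and $\bar c_{l+1}=\varrho_{l+1}\kappa(\bar c_l)$. Since $1-\kappa(c)\le\chi(1-c)$ on $[0,1]$,
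$$
1-\bar c_{L+1}\le\sum_{l=1}^{L+1}\chi^{L+1-l}(1-\varrho_l)=1-\varrho_* .
$$
The two pairs of outputs thus converge jointly to independent copies of $N_c$, with $c=\bar c_{L+1}$. For any bounded continuous test function, its average over $x$ therefore has the correct limiting mean and vanishing variance. This is the second property. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Let $p(y\mid t)$ be the likelihood of a label and let $p_0$ be the law of $Y$. Consider
$$
\Lambda=\sum_{i=1}^m\ln\frac{p(y_i\mid f_\theta(x_i))}{p_0(y_i)} .
$$
We claim that $\Lambda=mI+o(n^2)$ in probability. Note that $m=O(n^2)$ and that the terms are independent given $\theta$.

In classification, the terms have bounded second moments. Their conditional mean given $f_\theta(x)=t$ is bounded, and continuous for $t\ne0$. By Theorem 3(a), their mean tends to $I$ on $\mathcal T_n$.

In regression, a term equals $I+y^2/(2(1+\sigma^2))-\xi^2/2$. By Theorem 3(a), $f_\theta(x)^2$ is uniformly integrable along $\mathcal T_n$ and its mean tends to one. In both cases the claim follows from the weak law of large numbers.

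Now consider the reference experiment in which the labels are drawn from $p_0$, independently of everything else. There the output $h$ is independent of $\theta$, so Theorem 3(b) applies. The true experiment has density $e^\Lambda$ with respect to this one. The probability that either correlation reaches $\varepsilon$ is therefore at most
$$
\mathbb P(\mathcal T_n^c)+\Pr(\Lambda>mI+n^2)+e^{mI+n^2}\,e^{-H+C(\phi,\varepsilon)n^2L}.
$$
This tends to zero when $m\le H/I-Cn^2L$ and $C$ is large enough.

**Part (b).** By Theorem 3(a), it suffices to find $\theta^\circ\in\mathcal T_n$ with $\langle f_\theta,f_{\theta^\circ}\rangle>1-\varepsilon_1$, for a small $\varepsilon_1$ depending on $\varepsilon$. Choose $\eta>0$ such that $(1+\gamma)(1-2\eta/I)\ge1+\gamma/2$.

*The learner.* Let $(G,G^\circ)\sim N_\varrho$ and let $Y$ be the label generated from $G$. Write $\mathbb E_\varrho$ for expectations of functions of $(Y,G^\circ)$. The Donsker–Varadhan formula [21] states that
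$$
I=\sup_\ell\big(\mathbb E_1\ell-\ln\mathbb E_0e^\ell\big),
$$
where $\ell$ ranges over bounded continuous functions. Fix such an $\ell$ with $\mathbb E_0e^\ell=1$ and $\mathbb E_1\ell>I-\eta$. By continuity, there are $\varrho_0>0$ and $\varrho_*\in(1-\varepsilon_1/2,1)$ such that
$$
\mathbb E_\varrho e^\ell<e^\eta\ \text{ for }|\varrho|\le\varrho_0,\qquad \mathbb E_\varrho\ell>I-\eta\ \text{ for }\varrho\ge\varrho_* .
$$
Let $\psi(y,t)=\operatorname{sign}(y)\operatorname{sign}(t)$. Its expectation $\mathbb E_\varrho\psi=\frac2\pi\arcsin(\varrho/\sqrt{1+\sigma^2})$ is strictly increasing in $\varrho$. None of these choices depends on $L$.

Let $\mathcal V$ be the set of $\theta^\circ\in\mathcal T_n$ satisfying
$$
\frac1m\sum_i\ell(y_i,f_{\theta^\circ}(x_i))\ge I-\eta,\qquad \frac1m\sum_i\psi(y_i,f_{\theta^\circ}(x_i))\ge\mathbb E_{1-\varepsilon_1/2}\,\psi .
$$
The learner draws $\theta^\circ$ from $\mathbb P$ conditioned on $\mathcal V$. If $\mathbb P(\mathcal V)=0$, it returns any network. After averaging over the label noise, $\ell$, $e^\ell$ and $\psi$ are bounded functions of the two outputs that are continuous off the coordinate axes. Their expectations therefore pass to the weak limits in Theorem 3.

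*The mass of $\mathcal V$.* Take the coupling of Theorem 3(c), with $\tilde\theta$ independent of the data given $\theta$. Let $e^{H_+}$ be its density bound, where $H_+=H+Cn^2L\ln L$. By the law of large numbers, with probability tending to one, $\tilde\theta\in\mathcal V$ and the density bound holds. The conditional probability of this event, given $\theta$ and the data, is then at least $1/2$ with probability tending to one. In that case,
$$
\mathbb P(\mathcal V)\ge\tfrac12e^{-H_+}. \tag{17}
$$

*The mass of bad networks in $\mathcal V$.* Fix $\theta\in\mathcal T_n$, and call $\theta^\circ\in\mathcal T_n$ bad if $\langle f_\theta,f_{\theta^\circ}\rangle\le1-\varepsilon_1$. There are two kinds of bad network.

- If $|\langle f_\theta,f_{\theta^\circ}\rangle|\le\varrho_0$, the exponential Markov inequality shows that $\theta^\circ$ passes the first test with probability at most $e^{-m(I-2\eta)}$.
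- The remaining bad networks have prior mass at most $e^{-H+Cn^2L}$, by (16). By Hoeffding's inequality, each passes the second test with probability at most $e^{-c_1m}$, where $c_1>0$ depends only on $\varepsilon_1$ and $\sigma$.

Since $m\ge(1+\gamma)H/I$, the expected prior mass of bad networks in $\mathcal V$ is at most
$$
e^{-(1+\gamma/2)H}+e^{-(1+c_1/I)H+Cn^2L}.
$$
As $H=\frac14n^2L^2\ln\chi$, this is at most $e^{-H_+-n^2}$ for all $L\ge L_0$, with $L_0$ a suitable constant. By Markov's inequality and (17), the learner draws a bad network with probability tending to zero. ∎

## References

[1] P. Koiran and E. D. Sontag, "Neural networks with quadratic VC dimension," *J. Comput. Syst. Sci.*, 1997.

[2] P. L. Bartlett, V. Maiorov and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, 1998.

[3] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, 2019.

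[4] H. J. Jeon and B. Van Roy, "An information-theoretic framework for deep learning," *NeurIPS*, 2022.

[5] H. Cui, F. Krzakala and L. Zdeborová, "Bayes-optimal learning of deep random networks of extensive-width," *ICML*, 2023.

[6] F. Camilli, D. Tieplova, E. Bergamin and J. Barbier, "Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime," *COLT*, 2025.

[7] A. Maillard, E. Troiani, S. Martin, F. Krzakala and L. Zdeborová, "Bayes-optimal learning of an extensive-width neural network from quadratically many samples," *NeurIPS*, 2024.

[8] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk, "Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation," preprint, 2025.

[9] A. Das, S. Gollapudi, R. Kumar and R. Panigrahy, "On the learnability of deep random networks," arXiv:1904.03866.

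[10] N. Agarwal, P. Awasthi and S. Kale, "A deep conditioning treatment of neural networks," arXiv:2002.01523.

[11] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," *NeurIPS*, 2016.

[12] S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein, "Deep information propagation," *ICLR*, 2017.

[13] D. Schröder, D. Dmitriev, H. Cui and B. Loureiro, "Asymptotics of learning with deep structured (random) features," *ICML*, 2024.

[14] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012.

[15] C. Semple and M. Steel, *Phylogenetics*, Oxford University Press, 2003, Ch. 6.

[16] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, 2005.

[17] G. Peccati and C. A. Tudor, "Gaussian limits for vector-valued multiple stochastic integrals," *Séminaire de Probabilités XXXVIII*, 2005.

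[18] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, 1994.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997, Chs. 3 and 5.

[21] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997, Sec. 1.4.
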